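# Convergence to Wardrop equilibrium at every update rate in a mean field model with path preferences and monotone congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who choose their speeds on a network while their path preferences follow a noisy best response to anticipated costs. We use a version of the mean field model of Bagagiolo, Maggistro and Pesenti in which masses follow the actual motion of the agents, who leave on arrival. The network may have cycles and several origins and destinations. The congestion functions are positive, nondecreasing and Lipschitz. For constant throughput, we prove that every equilibrium is exponentially close to a logit Wardrop equilibrium away from the ends of the horizon. This holds at every update rate, so no separation of time scales is needed. The estimate extends to varying throughput, and its rate has optimal order in the noise and in the update rate separately. For constant throughput we also treat vanishing noise, show that the worst long-run price of anarchy without noise is exactly 2, and characterize the constant mass distributions that a controller can induce in the long run when noise is present.

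## I. INTRODUCTION

A city that wants to limit overcrowding has to predict how visitors will spread over its streets. The usual prediction is the Wardrop equilibrium [1]. This notion is static, while agents take time to cross a street and change their habits gradually. It is therefore important to know when the resulting dynamics lead to it.

Multiscale models [2], [3] couple mass conservation with a noisy best response to *current* costs. Their convergence theorems give a neighborhood of the equilibrium that shrinks as the update rate $\eta$ tends to zero. Mean field (MF) games [4] describe instead agents who anticipate congestion. Stationary MF games on networks are identified with Wardrop equilibria in [5], where the dynamic case is left for future work. Long-time results are known for monotone MF games [6], MF control [7] and fluid queues [8], [9], all without a preference dynamics.

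Building on [10], Bagagiolo, Maggistro and Pesenti [11], [12] combined the two approaches: speeds are optimal, and preferences adapt gradually to the *anticipated* path costs. They obtained an equilibrium on a network with five links. In [11] they left open the comparison with the Wardrop model, the limit of vanishing noise and networks with cycles. They also posed a bi-level problem, assuming uniqueness of the equilibrium.

We address these questions in the version of their model specified in Remark 1, with positive, nondecreasing, Lipschitz congestion functions. Our main result, Theorem 2, shows that under constant throughput every equilibrium approaches a logit Wardrop equilibrium, away from both ends of the horizon, at the exponential rate

$$\gamma=c\,\frac{\min\{1,\eta\}}{\sqrt{1+\beta}},$$

where $\beta$ is the inverse noise. When the throughput varies, the equilibrium tracks the corresponding static one, with an error controlled by the variation. Neither slow updates nor uniqueness is assumed. As a consequence, for constant throughput and no noise, selfish behavior costs in the long run at most twice the optimum, however steep the congestion functions are. The classical routing model has no such universal bound [13].

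The difficulty is that agents need not take a cheapest path, so the monotonicity argument of [4] does not close. Moreover, costs depend on the future, unlike the causal payoff mechanisms of [14], [15]. We compare the traffic with a slightly delayed copy of itself. This gives a localized form of the counterclockwise inequality used in [15], with an error quadratic in the distance from the steady state. It requires no regularity of the optimal controls. Combining a shift inequality with monotonicity is the idea behind the Popov and Zames–Falb multipliers [16]. Invariance under time translation is also exploited, through a conserved Hamiltonian, in [6] and in perfect foresight dynamics [17].

Section II presents the model, and Section III proves existence. Section IV contains the convergence results. Section V applies them to the problem of a central authority, and Section VI concludes.

## II. MODEL DESCRIPTION

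### A. Network characteristics

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed multigraph, possibly with cycles, with link lengths $\ell_e>0$. Agents belong to finitely many classes $k\in\mathcal K$. Each class has an origin, a different destination and a nonempty set $\Gamma_k$ of simple paths joining them. Let $\Gamma$ be the disjoint union of these sets, $A$ the link-path incidence matrix and $\bar\ell$ the largest path length.

Class $k$ enters at rate $\lambda_k(t)$, $t\in[0,T]$. The shares of the paths form a vector $x(t)$ in

$$\mathcal S=\Big\{x\in\mathbb R_+^\Gamma:\ \sum_{p\in\Gamma_k}x_p=1\ \ \forall k\Big\}.$$

We write $\lambda x$ for the vector with entries $\lambda_kx_p$, $p\in\Gamma_k$. The *aggregate path preference* is $z=\lambda x$.

### B. Agents' dynamics and costs

An agent moving at speed $u$ on link $e$ pays $u^2/2+q_e$ per unit of time. The *price* $q_e=\varphi_e(\rho_e)$ depends on the mass $\rho_e$ on the link. An agent who has not arrived by time $T$ pays a penalty determined by its path and its current link. By Jensen's inequality, it is optimal to cross each link at constant speed, and to stand still on a link that will not be completed.

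A strategy on the path $p=(e_1,\dots,e_r)$ with entry time $t$ thus reduces to a *schedule* $\sigma$. It consists of the number $j\le r$ of completed links and of times

$$t=t_0<\dots<t_j\le T,\qquad t_i=T\ \text{ for } j<i\le r.$$

The agent is on $e_i$ during $[t_{i-1},t_i)$. The schedule *lasts* $t_r-t_0$, and it is *complete* if $j=r$. With $\tau_i=t_i-t_{i-1}$, its cost is

$$J(\sigma,q)=\sum_{i\le j}\frac{\ell_{e_i}^2}{2\tau_i}+\kappa_{p,j}+\int_\sigma q,\qquad \int_\sigma q:=\sum_{i=1}^r\int_{t_{i-1}}^{t_i}q_{e_i}(s)\,ds. \tag{1}$$

The penalties satisfy $\kappa_{p,j}\ge0$ and $\kappa_{p,r}=0$. The *value function* $V_p(t)$ is the minimum of (1) over the schedules with path $p$ and entry time $t$.

A *plan* is a nonnegative measure $m$ on schedules. Its mass $\rho_e(s)$ is the measure of the schedules that are on $e$ at time $s$. By Fubini's theorem,

$$\int\Big(\int_\sigma g\Big)\,dm(\sigma)=\int g(s)\cdot\rho(s)\,ds. \tag{2}$$

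For $\beta\in(0,\infty]$, define

$$F^{(\beta)}(V)=\operatorname*{argmin}_{w\in\mathcal S}\Big\{w\cdot V+\beta^{-1}\sum_pw_p\log w_p\Big\}.$$

For finite $\beta$ this is the logit response, with $w_p$ proportional to $e^{-\beta V_p}$ in each class. For $\beta=\infty$ it is the set of best responses. Given $\eta>0$ and $x_0\in\mathcal S$, the preferences evolve by

$$\dot x=\eta(w-x),\qquad x(0)=x_0. \tag{3}$$

**Definition 1.** Let $m$ be a plan and $w:[0,T]\to\mathcal S$ a measurable function. Let $\rho,q,V$ be generated by $m$, and $x,z$ by $w$. The pair $(m,w)$ is an *MF equilibrium* if:

1. under $m$, agents enter each path $p$ at rate $z_p(t)$;
2. $m$-almost every schedule is optimal for its path and entry time;
3. $w(t)\in F^{(\beta)}(V(t))$ for almost every $t$.

The following hypotheses hold throughout.

- **(H1)** Each $\lambda_k:[0,T]\to[0,\bar\lambda]$ is measurable.
- **(H2)** The network is initially empty.
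- **(H3)** Each $\varphi_e:[0,\infty)\to(0,\infty)$ is nondecreasing and $L$-Lipschitz, with $0<q_-\le\varphi_e(0)\le L$.

Positive constants $c,C$ depend only on the network, the penalties, $\bar\lambda$, $q_-$ and $L$. Dependence on $\eta$ or $\beta$ is shown by a subscript.

**Remark 1.** The model differs from [11] in three ways.

- Agents keep their path, and masses are generated by their actual motion. In [11], [12] the outflows are estimated, and [12, Remark 2] suggests the actual dynamics as a more precise formulation.
- Agents stop paying on arrival. In [11] they pay until $T$, so nobody arrives earlier and no stationary regime exists.
- Equation (3) is written for the shares. For constant throughput it is exactly the preference equation of [11].

Positivity and monotonicity in (H3) are additional hypotheses.

### C. Value functions

The *free problem* is the minimization of (1) over complete schedules, without the deadline $T$.

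**Lemma 1.** *There is a constant $D\ge1$ such that, with $q_+=L(1+|\mathcal K|\bar\lambda D)$, the following hold.*

1. *In every equilibrium, trips last less than $D$, prices lie in $[q_-,q_+]$, and $\rho$ and $V$ are bounded by $C$.*
2. *For any measurable prices in $[q_-,q_+]$, the free problem has minimizers. They last less than $D$ and have $\tau_i\ge c$. For entry times in $[0,T-D]$, they are exactly the minimizers of the problem with deadline.*

*Proof.* Suppose the prices lie in $[q_-,\bar q]$, and put $D(\bar q)=\bar\ell\sqrt{2\bar q}/q_-$. Traveling at speed $\sqrt{2\bar q}$ takes at most $D(\bar q)$ and costs at most $\bar\ell\sqrt{2\bar q}$. A schedule lasting longer than $D(\bar q)$ costs more. Hence optimal schedules last at most $D(\bar q)$, and they are complete when $T-t>D(\bar q)$. In the free problem, the bound on the cost also bounds each $\tau_i$ from below, so minimizers exist by compactness.

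In an equilibrium, the supremum $\bar\rho$ of the link masses is finite. The bound on durations gives

$$\bar\rho\le|\mathcal K|\bar\lambda\,D(L(1+\bar\rho))\le C\sqrt{1+\bar\rho},$$

so $\bar\rho\le C$. Choose $D$ so large that $|\mathcal K|\bar\lambda D$ exceeds this bound and $D>D(q_+)$. This is possible because $D(q_+)=O(\sqrt D)$. Finally, for $t>T-D$, standing still costs at most $Dq_++\kappa_{p,0}$. ∎

### D. Steady states

At a constant price $q_e$, the optimal speed is $\sqrt{2q_e}$ and the crossing costs $\ell_e\sqrt{2q_e}$. We therefore define the flow-mass relation and the static link cost by

$$\mu_e(r)=\frac{r\sqrt{2\varphi_e(r)}}{\ell_e},\qquad c_e(f)=\ell_e\sqrt{2\varphi_e(\mu_e^{-1}(f))}. \tag{4}$$

The function $\mu_e$ is a bijection of $[0,\infty)$ with slope at least $\sqrt{2q_-}/\ell_e$. Hence $c_e$ is nondecreasing and Lipschitz.

**Definition 2.** A *steady state* for a constant throughput $\lambda^*\in[0,\bar\lambda]^{\mathcal K}$ is a vector $z^*=\lambda^*x^*$ such that

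$$x^*\in F^{(\beta)}(V^*),\qquad V_p^*=\sum_{e\in p}c_e(f_e^*),\qquad f^*=Az^*.$$

Its masses, prices and crossing times are $\rho_e^*=\mu_e^{-1}(f_e^*)$, $q_e^*=\varphi_e(\rho_e^*)$ and $\tau_e^*=\ell_e/\sqrt{2q_e^*}$.

Steady states are the logit Wardrop equilibria for the costs (4) when $\beta<\infty$, and the Wardrop equilibria when $\beta=\infty$. They correspond to the minimizers on $\mathcal S$ of the convex function

$$\sum_e\int_0^{(A\lambda^*x)_e}c_e(f)\,df+\beta^{-1}\sum_k\lambda_k^*\sum_{p\in\Gamma_k}x_p\log x_p$$

(see [18]). Thus they exist, and $z^*$ is unique for finite $\beta$. We will use the identities

$$\rho_e^*=f_e^*\tau_e^*,\qquad c_e(f_e^*)=2q_e^*\tau_e^*=\ell_e^2/\tau_e^*. \tag{5}$$

A steady trip lasts at most $\bar\ell/\sqrt{2q_-}<D$, so $q_e^*\le q_+$.

Put $M(V)=\sum_k\lambda_k^*\min_{p\in\Gamma_k}V_p$ and $\varepsilon_\beta=\beta^{-1}\sum_k\lambda_k^*\log|\Gamma_k|$. The entropy in class $k$ is at most $\log|\Gamma_k|$, so

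$$\lambda^*w\cdot V\le M(V)+\varepsilon_\beta\qquad\text{for } w\in F^{(\beta)}(V). \tag{6}$$

Let the superscript $\infty$ denote a Wardrop equilibrium. By (6), $(V^*-V^\infty)\cdot(z^*-z^\infty)\le\varepsilon_\beta$. The left side is at least $c\sum_e|c_e(f_e^*)-c_e(f_e^\infty)|^2$. Therefore

$$|V^*-V^\infty|^2+|q^*-q^\infty|^2\le C/\beta. \tag{7}$$

In particular, $V^\infty$ and $q^\infty$ are unique.

## III. EXISTENCE OF A MEAN FIELD EQUILIBRIUM

We use the standard fixed point argument on measures over trajectories, as in [19].

**Theorem 1.** *Assume (H1)–(H3). An MF equilibrium exists for all $T,\eta>0$ and $\beta\in(0,\infty]$. If $\beta_n\to\infty$ with the other data fixed, any sequence of equilibria has a subsequence along which $\rho$ converges in $L^1$ and $z$ converges uniformly to those of an equilibrium with $\beta=\infty$.*

*Proof.* The total mass is $m_0=\sum_k\int_0^T\lambda_k$. Standing still costs at most $J_0=TL(1+m_0)+\max_p\kappa_{p,0}$. Hence all optimal schedules lie in the compact set $\Sigma$ on which the first sum in (1) is at most $J_0$.

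Let $\mathcal X$ be the set of pairs $(m,w)$ in which $m$ has mass $m_0$ on $\Sigma$ and $w:[0,T]\to\mathcal S$ is measurable. It is convex, compact and metrizable in the weak-* topologies. Given $(m,w)$, compute $q$, $V$ and $z$. Let $\psi(m,w)$ consist of the pairs $(m',w')$ such that:

- $m'$ has entry rates $z$ and satisfies $\int J(\sigma,q)\,dm'=\int_0^Tz\cdot V$;
- $w'$ minimizes $\int_0^T\big(w'\cdot V+\beta^{-1}\sum_pw'_p\log w'_p\big)$.

This set is convex, and it is nonempty by measurable selection.

Suppose $(m_n,w_n)\to(m,w)$. Each link mass is a sum of differences of distribution functions of the times $t_i$. Hence $\rho_n\to\rho$ almost everywhere and in $L^1$. It follows that $J(\cdot,q_n)$ converges uniformly to the continuous function $J(\cdot,q)$, and that $V_n\to V$ uniformly. By (3), also $z_n\to z$ uniformly. The first condition defining $\psi$ therefore passes to the limit. So does the second, by weak lower semicontinuity of convex integrals.

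Thus $\psi$ has closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium. Since the entropy is bounded, the same passage to the limit applies when $\beta_n\to\infty$. ∎

## IV. CONVERGENCE TO THE WARDROP EQUILIBRIUM

Fix an equilibrium, a time $\bar t\in[0,T]$, and a steady state for the throughput $\lambda^*$ and the same $\beta$. Put $\theta(t)=\min\{t,T-t\}$. We prepare the main theorem in four steps.

*Step 1: Extension and weighted norms.*

Set $w=x=x(0)$ for $t<0$ and $w=x=x(T)$ for $t>T$. Set $\lambda=\lambda^*$ outside $[0,T]$. The equation $\dot x=\eta(w-x)$ then holds on $\mathbb R$.

Give every agent entering outside $[0,T-D]$ the *steady schedule* $\sigma^*$, whose crossing times are $\tau_e^*$. Recompute $\rho$ and $q=\varphi(\rho)$, and let $V$ be the value of the free problem. We keep the same symbols.

All schedules are now complete and last at most $D$, so prices remain in $[q_-,q_+]$. The masses are unchanged on $[D,T-D]$. By Lemma 1, on

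$$I=[D,T-2D]$$

the values are unchanged and conditions 2 and 3 of Definition 1 still hold.

For $0<\gamma\le1$, define

$$\chi(t)=e^{-\gamma|t-\bar t|},\qquad\langle f,g\rangle=\int_{\mathbb R}\chi\,f\cdot g,\qquad\|f\|^2=\langle f,f\rangle.$$

For $|s-t|\le2D$ we have $|\chi(s)-\chi(t)|\le C\gamma\chi(t)$. Also,

$$b:=\int_{\mathbb R\setminus I}\chi\le C\gamma^{-1}e^{-\gamma\theta(\bar t)}. \tag{8}$$

The deviations from the steady state are

$$y=q-q^*,\qquad v=V-V^*,\qquad\zeta=\lambda^*(x-x^*),\qquad n=(\lambda-\lambda^*)x.$$

They are bounded by $C$, and $z-z^*=\zeta+n$. By (H3),

$$Q:=\langle y,\rho-\rho^*\rangle\ge\|y\|^2/L. \tag{9}$$

*Step 2: The response of one agent.*

Let $\sigma$ be complete. Let $\sigma^*$, with times $t_i^*$, be the steady schedule with the same path and entry time. By (5),

$$J(\sigma,q)-V_p^*=B(\sigma)+\int_\sigma y, \tag{10}$$

where

$$B(\sigma)=\sum_iB_{e_i}(\tau_i),\qquad B_e(\tau)=q_e^*\frac{(\tau-\tau_e^*)^2}{\tau}.$$

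Put $\Delta(\sigma)=\max_i|t_i-t_i^*|$. If $\sigma$ lasts at most $D$, then $\Delta(\sigma)^2\le CB(\sigma)$. For an entry time $t$, define

$$N(t)=\sum_{p}\sum_{i\ge0}\ \sup_{0<a\le D}\frac1a\int_{t_i^*-a}^{t_i^*+a}|y(s)|\,ds.$$

**Lemma 2.** *We have $\|N\|^2\le CQ$. Moreover, the following hold for complete schedules $\sigma$ that enter at $t$ and last at most $D$.*

1. *If $|g|\le|y|$ on $[t,t+D]$, then*
$$\Big|\int_\sigma g-\int_{\sigma^*}g\Big|\le2\Delta(\sigma)N(t),\qquad\Big|\int_{\sigma^*}g\Big|\le DN(t).$$
2. *If $\sigma$ is optimal, then*
$$\Delta(\sigma)\le CN(t),\qquad B(\sigma)\le CN(t)^2,\qquad\Delta(\sigma)^3\le C\int_t^{t+D}|y|^2.$$
3. *The function $v$ is Lipschitz, $|v_p(t)|\le\int_t^{t+D}|y|$, and $\|v\|^2+\|\dot v\|^2\le CQ$.*

*Proof.* The function $N$ is a finite sum of translated local maximal functions of $|y|$, and $N(t)$ involves only times within $2D$ of $t$. Apply the Hardy–Littlewood $L^2$ inequality around each unit interval, multiply by the local value of $\chi$, and sum. This gives $\|N\|\le C\|y\|$, and (9) applies.

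The two integrals in part 1 differ only on the intervals between $t_i$ and $t_i^*$, each counted at most twice. This gives the first bound. The second follows from the term $i=0$, $a=D$ of $N$.

If $\sigma$ is optimal, comparison with $\sigma^*$ gives

$$c\Delta(\sigma)^2\le B(\sigma)\le\int_{\sigma^*}y-\int_\sigma y.$$

The right side is at most $2\Delta(\sigma)N(t)$. By Cauchy–Schwarz it is also at most $C\big(\Delta(\sigma)\int_t^{t+D}|y|^2\big)^{1/2}$. Part 2 follows.

The bound on $|v_p|$ follows from (10), using $\sigma^*$ for the upper bound and $B\ge0$ for the lower one. Next, take an optimal schedule and change only its entry time. For $|t'-t|\le\tau_1/2$,

$$v_p(t')-v_p(t)\le B_{e_1}(t_1-t')-B_{e_1}(t_1-t)-\int_t^{t'}y_{e_1}.$$

Since $\tau_1\ge c$ at every entry time, $v_p$ is Lipschitz. Equality holds at $t'=t$. Hence, for almost every $t$ and every optimal schedule,

$$\dot v_p(t)=-B'_{e_1}(\tau_1)-y_{e_1}(t). \tag{11}$$

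Here $|B'_{e_1}(\tau_1)|\le C\Delta(\sigma)$, and $|y|\le N$ almost everywhere. Thus $|v|+|\dot v|\le CN$. ∎

*Step 3: Comparison with steady traffic and with delayed traffic.*

The next lemma is the core of the argument. It uses the Lipschitz continuity of $x$, but not the form of (3).

**Lemma 3.** *Let $\gamma\le h\le1$ and $R=\sqrt Q\,\|n\|+b$. Then*

$$\langle v,\zeta\rangle\ge Q-C\big(\gamma Q+\gamma\sqrt Q\,\|\zeta\|+R\big), \tag{12}$$

$$\langle v,\dot\zeta\rangle\ge-C\Big(\frac\gamma hQ+h\sqrt Q\,\|\dot\zeta\|+\frac Rh\Big). \tag{13}$$

*Proof.* Let $\mathbb E$ denote the average over the schedules used with a given path and entry time. Put

$$H(t)=\sum_pz_p\,\mathbb EB(\sigma),\qquad d(t)=\sum_pz_p\,\mathbb E\Delta(\sigma).$$

Lemma 2 on $I$, and boundedness outside $I$, give

$$\int\chi H+\|d\|^2\le C(Q+b). \tag{14}$$

Consider a second plan, marked by tildes. Assume its entry rates are at most $\bar\lambda$ and its schedules are complete and last at most $D$. Its schedules cost at least $V_p$ at the prices $q$, while those of the first plan cost exactly $V_p$ on $I$. By (10),

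$$\langle v,z-\tilde z\rangle\ge\int\chi(H-\tilde H)+\sum_p\int\chi(t)\Big(z_p\,\mathbb E\!\int_\sigma y-\tilde z_p\,\mathbb E\!\int_{\tilde\sigma}y\Big)dt-Cb.$$

Write $\chi(t)y(s)=\chi(s)y(s)+g_t(s)$, where $|g_t|\le C\gamma\chi(t)|y|$ on $[t,t+D]$. By (2), the term $\chi y$ contributes exactly $\langle y,\rho-\tilde\rho\rangle$. For each $p$ and $t$, the term $g_t$ contributes

$$z_p\,\mathbb E\Big(\int_\sigma g_t-\int_{\sigma^*}g_t\Big)+(z_p-\tilde z_p)\int_{\sigma^*}g_t-\tilde z_p\,\mathbb E\Big(\int_{\tilde\sigma}g_t-\int_{\sigma^*}g_t\Big).$$

By Lemma 2, this has absolute value at most $C\gamma\chi N\,(d+|z-\tilde z|+\tilde d)$. Therefore

$$\begin{aligned}\langle v,z-\tilde z\rangle\ge{}&\int\chi(H-\tilde H)+\langle y,\rho-\tilde\rho\rangle\\&-C\gamma\sqrt Q\,\big(\|d\|+\|\tilde d\|+\|z-\tilde z\|\big)-Cb.\end{aligned}\tag{15}$$

(a) Take the steady traffic as the second plan. Then $\tilde H=\tilde d=0$, $\tilde\rho=\rho^*$ and $z-\tilde z=\zeta+n$. Since $H\ge0$ and $\|v\|\le C\sqrt Q$, (14) and (15) give (12).

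(b) Take the first plan delayed by $h$, so that $\tilde z,\tilde\rho,\tilde H,\tilde d$ are $z,\rho,H,d$ evaluated at $t-h$. Define

$$\Phi(\rho)=\sum_e\int_{\rho_e^*}^{\rho_e}\big(\varphi_e(r)-q_e^*\big)\,dr.$$

This function is convex with gradient $y$. Hence

$$0\le\Phi(\rho)\le y\cdot(\rho-\rho^*),\qquad y\cdot(\rho-\tilde\rho)\ge\Phi(\rho)-\Phi(\tilde\rho).$$

The first two terms on the right of (15) are therefore at least

$$\int\big(\chi(t)-\chi(t+h)\big)\big(H(t)+\Phi(\rho(t))\big)\,dt\ge-C\gamma(Q+b).$$

Moreover, $\|z-\tilde z\|\le C(h\|\dot\zeta\|+\|n\|)$. Thus

$$\langle v,\zeta-\zeta(\cdot-h)\rangle\ge-C\big(\gamma Q+\gamma h\sqrt Q\,\|\dot\zeta\|+R\big).$$

The left side differs from $h\langle v,\dot\zeta\rangle$ by

$$\int_0^h\!\!\int\big[(\chi v)(t+a)-(\chi v)(t)\big]\cdot\dot\zeta(t)\,dt\,da.$$

By part 3 of Lemma 2, this is at most $Ch^2\sqrt Q\,\|\dot\zeta\|$ in absolute value. Dividing by $h$ proves (13). ∎

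*Step 4: The preference dynamics.*

Put $\omega=\lambda^*(w-x^*)$ and $W=\|\omega\|^2$. Equation (3) becomes

$$\omega=\zeta+\dot\zeta/\eta. \tag{16}$$

**Lemma 4.** *There are constants $c_0\in(0,1]$ and $C_1\ge1$ with the following property. If $h\in(0,1]$ and $\gamma=c_0\min\{1,\eta\}h$, then for every $\beta\in(0,\infty]$*

$$Q+\frac W{1+\beta}\le C_1h^2W+\frac{C_1}{\gamma^2}\big(\|n\|^2+b\big). \tag{17}$$

*Moreover, $\|\zeta\|^2\le4W$ and $|\zeta(\bar t)|^2\le\eta W$.*

*Proof.* The bounded solution of (16) is

$$\zeta(t)=\int_0^\infty\eta e^{-\eta a}\omega(t-a)\,da.$$

We have $\|\omega(\cdot-a)\|\le e^{\gamma a/2}\sqrt W$ and $\gamma\le\eta$. Hence $\|\zeta\|\le2\sqrt W$ and $\|\dot\zeta\|\le3\eta\sqrt W$. Cauchy–Schwarz gives $|\zeta(\bar t)|^2\le\eta^2W/(2\eta-\gamma)\le\eta W$.

The function $\sum_pw_p\log w_p$ is $1$-strongly convex on each simplex. Add the optimality conditions of $w$ and $x^*$ in class $k$, multiply by $\lambda_k^*$, and sum over $k$. This gives $v\cdot\omega\le-|\omega|^2/(\bar\lambda\beta)$ almost everywhere on $I$. Consequently,

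$$\langle v,\omega\rangle\le-\frac W{\bar\lambda(1+\beta)}+Cb.$$

By (16), adding (12) to $1/\eta$ times (13) bounds the same quantity from below. We obtain

$$Q+\frac W{\bar\lambda(1+\beta)}\le C\Big(\gamma+\frac\gamma{\eta h}\Big)Q+Ch\sqrt{QW}+C\Big(1+\frac1{\eta h}\Big)R.$$

Here $\gamma+\gamma/(\eta h)\le2c_0$ and $1+1/(\eta h)\le2/\gamma$. Choose $c_0$ so that the first term on the right is at most $Q/2$. Young's inequality then gives (17). ∎

We can now prove the main result. Its statement refers to the original equilibrium on $[0,T]$.

**Theorem 2.** *Assume (H1)–(H3), and let $\eta>0$. Every MF equilibrium satisfies the following at every $t\in[0,T]$.*

*(i) Let $\beta<\infty$ and $\gamma=c\min\{1,\eta\}/\sqrt{1+\beta}$. Let $(z^*,V^*,\rho^*)$ be the steady state for the throughput $\lambda(t)$. Then*

$$\begin{aligned}&|z(t)-z^*|^2+|V(t)-V^*|^2+|\rho(t)-\rho^*|^3\\&\qquad\le C_{\eta,\beta}\Big(e^{-\gamma\theta(t)}+\int_0^Te^{-\gamma|s-t|}|\lambda(s)-\lambda(t)|^2ds\Big).\end{aligned}\tag{18}$$

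*(ii) Let $\lambda$ be constant and $\beta\in(0,\infty]$. Then*

$$|V(t)-V^*|^2+|q(t)-q^*|^3\le C_\eta\frac{\log(2+\theta(t))}{1+\theta(t)}. \tag{19}$$

*The same bound holds with the Wardrop values $V^\infty,q^\infty$ in place of $V^*,q^*$, after adding $C/\beta$ on the right.*

*Proof.* Take $\bar t=t$ and $\lambda^*=\lambda(\bar t)$. The left sides are bounded, so we may assume $\theta(\bar t)\ge3D$. Then $[\bar t-D,\bar t+D]\subset I$.

We first turn the weighted bounds into pointwise ones. Let $\rho^\circ$ be the mass generated by the entry rates $z$ when all agents use steady schedules. Its components are sums of integrals of $z$ over moving windows. Hence $\rho^\circ$ is $C$-Lipschitz, and

$$|\rho^\circ(\bar t)-\rho^*|\le C\|z-z^*\|.$$

By Lemma 2, agents entering in $[\bar t-D,\bar t+1]$ have $\Delta(\sigma)\le CQ^{1/3}$. The schedules $\sigma$ and $\sigma^*$ contribute differently to the masses at time $s$ only if some $t_i^*$ is within $\Delta(\sigma)$ of $s$. Since entry rates are bounded,

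$$|\rho-\rho^\circ|\le CQ^{1/3}\qquad\text{on }[\bar t,\bar t+1].$$

Averaging over $[\bar t,\bar t+a]$, with $0<a\le1$, gives

$$|y(\bar t)|\le C\big(\sqrt{Q/a}+a+Q^{1/3}\big).$$

Optimize over $a$, and recall that $y$ and $\rho$ are bounded. Together with part 3 of Lemma 2, this yields

$$|v(\bar t)|^2+|y(\bar t)|^3\le CQ,\qquad|\rho(\bar t)-\rho^*|^3\le C\big(Q+\|\zeta\|^2+\|n\|^2\big). \tag{20}$$

(i) Choose $h=(2C_1(1+\beta))^{-1/2}$ in Lemma 4. The term $C_1h^2W$ is absorbed on the left of (17), so

$$Q+W\le C_{\eta,\beta}\big(\|n\|^2+b\big). \tag{21}$$

Since $z(\bar t)-z^*=\zeta(\bar t)$, estimate (18) follows from (8), (20), (21) and the last assertion of Lemma 4.

(ii) Here $n=0$, and $W\le C/\gamma$ because $\omega$ is bounded. For every $\gamma\le c_0\min\{1,\eta\}$, Lemma 4 gives

$$Q\le C_\eta\big(\gamma+\gamma^{-3}e^{-\gamma\theta}\big),\qquad\theta=\theta(\bar t).$$

For large $\theta$, take $\gamma=4\log\theta/\theta$ and use (20). For the remaining $\theta$, enlarge $C_\eta$. This proves (19), and the last claim follows from (7). ∎

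By part (ii), costs and prices converge to their Wardrop values as $\theta$ and $\beta$ tend to infinity, in any order. If the $\varphi_e$ are strictly increasing, so do the masses. The exponential rate in (18), however, must deteriorate as the noise vanishes.

**Theorem 3.** *Consider one class on two parallel links of unit length, with $\varphi_1(r)=(1+r)/4$, $\varphi_2\equiv1/2$ and $\bar\lambda=3$. Let $\hat\gamma(\eta,\beta)$ be the supremum of the rates for which (18) holds with a constant independent of $T$, $\lambda$ and the equilibrium. Then $\hat\gamma=\Theta(\beta^{-1/2})$ as $\beta\to\infty$ with $\eta$ fixed, and $\hat\gamma=\Theta(\eta)$ as $\eta\to0$ with $\beta$ fixed.*

*Proof.* The lower bounds follow from Theorem 2. For the upper bounds, suppose that (18) holds with a rate $\gamma'>0$.

For $\lambda^*=2$, both links have $x^*=q^*=1/2$ and $z^*=\rho^*=\tau^*=1$. Translate time so that the horizon is $[-1/\epsilon,1/\epsilon]$. Take an equilibrium for $\lambda=2+\epsilon a$, where $a=\mathbf 1_{[0,1]}$.

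By (21), with $\lambda^*=2$ and $\bar t=0$, we have $Q+W=O(\epsilon^2)$. Along a subsequence, $(x_1-1/2)/\epsilon$, $y_1/\epsilon$ and $v_1/\epsilon$ therefore converge weakly in $L^2_{\rm loc}$ to functions $X,Y,U$. The limit of $(z_1-1)/\epsilon$ is $Z=2X+a/2$. Also, $N^2=O(\epsilon^2)$ in $L^1_{\rm loc}$.

By (10) and Lemma 2, $v_1(t)=\int_t^{t+1}y_1+O(N^2)$. Hence $U(t)=\int_t^{t+1}Y$.

Let $\tau$ be the crossing time on the first link. Since $B_1'(\tau)=(1-\tau^{-2})/2$, identity (11) gives

$$\tau-1=-\dot v_1-y_1+O(N^2).$$

Thus $\mathbb E(\tau-1)/\epsilon\to-Y(\cdot+1)$ in distributions. For smooth compactly supported $g$, (2) gives

$$\int g\,(\rho_1-1)=\int\Big[(z_1-1)\int_t^{t+1}g+g(t+1)\,\mathbb E(\tau-1)\Big]dt+O(\epsilon^2).$$

Now use $\rho_1-1=4y_1$ and $w_1=(1+e^{\beta v_1})^{-1}$. In the limit,

$$5Y(t)=\int_{t-1}^tZ,\qquad U(t)=\int_t^{t+1}Y,\qquad X+\frac{\dot X}\eta=-\frac\beta4U. \tag{22}$$

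The assumed estimate implies $X(t)=O(e^{-\gamma'|t|/2})$. We may therefore take two-sided Laplace transforms in the strip $|\operatorname{Re}s|<\gamma'/2$. With $\hat a(s)=(1-e^{-s})/s$, we find

$$P(s)\hat X(s)=-\frac\beta{40}e^s\hat a(s)^3,\qquad P(s)=1+\frac s\eta+\frac\beta{10}e^s\hat a(s)^2.$$

The zeros of $\hat a$ are purely imaginary, so $P$ and $\hat a$ have no common zero. Hence $P$ has no zero in the strip.

Finally, locally uniformly in $\xi\in\mathbb C$,

$$P\Big(2\pi i+\frac\xi{\sqrt\beta}\Big)\to1+\frac{2\pi i}\eta-\frac{\xi^2}{40\pi^2}\quad(\beta\to\infty),\qquad P(\eta\xi)\to1+\xi+\frac\beta{10}\quad(\eta\to0).$$

By Hurwitz's theorem, $P$ has a zero with real part $O(\beta^{-1/2})$ in the first regime and $O(\eta)$ in the second. ∎

**Remark 2.** The slow mode for large $\beta$ is an oscillation of the inflow whose period equals the crossing time. It leaves the mass almost unchanged, so prices barely react to it.

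The example also shows the role of anticipation. If paths were judged by the current cost $\sqrt{2q_e(t)}$, the middle equation of (22) would become $U=Y$. That linear system is causal. For every $\eta$ and large $\beta$, it has a growing mode $s=2\pi i+\xi/\beta$ with $\operatorname{Re}\xi\to40\pi^2/\eta$.

Lemma 3 also covers other preference dynamics, including the Smith and Brown–von Neumann–Nash dynamics [20].

**Theorem 4.** *Assume (H1)–(H3), and let $\lambda$ be constant. Replace (3) and condition 3 of Definition 1 by $\dot x=\mathcal F(x,V)$, $x\in\mathcal S$, with $\mathcal F$ continuous. Suppose that $\sum_{p\in\Gamma_k}V_p\mathcal F_p(x,V)\le0$ for every $k$, with equality only if class $k$ uses only cheapest paths. Then, uniformly over equilibria,*

$$\lim_{T\to\infty}\frac1T\int_0^T\big(|V-V^\infty|^2+|q-q^\infty|^2\big)\,dt=0.$$

*Proof.* Take a Wardrop equilibrium as the steady state, and allow constants to depend on $\mathcal F$. Let $G=z\cdot V-M(V)$. Since $V^*\cdot\zeta\ge0$, we have $v\cdot\zeta\le G$.

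The continuous function $-V\cdot\lambda\mathcal F(x,V)$ is nonnegative and vanishes only where $G=0$. By compactness, for every $\epsilon>0$ there is $C_\epsilon$ such that $G\le\epsilon-C_\epsilon V\cdot\dot\zeta$ almost everywhere on $I$.

Choose $\gamma=T^{-1/2}$ and $h=T^{-1/4}$, and suppose $\theta(\bar t)\ge T^{3/4}$. Then $b\to0$, while $Q$, $\|\zeta\|^2$ and $\|\dot\zeta\|^2$ are at most $C/\gamma$. Integration by parts gives $|\langle V^*,\dot\zeta\rangle|\le C$. Hence (13) yields $-\gamma\langle V,\dot\zeta\rangle\le Ch$, and (12) then yields $\gamma Q\le2\epsilon+o(1)$.

Thus $\gamma(\|v\|^2+\|y\|^2)\to0$ uniformly in these $\bar t$. Covering $[T^{3/4},T-T^{3/4}]$ by intervals of length $1/\gamma$ completes the proof. ∎

## V. BI-LEVEL OPTIMIZATION

We return to (3), with a constant nonzero throughput, and consider a central authority (CA). We first ask how much it could gain by dictating all paths and speeds.

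The social cost of a plan with mass $\rho$ is $\mathcal C(m)=\int J(\sigma,\varphi(\rho))\,dm$. Let $\mathcal C_T^{\rm opt}$ be its infimum over all plans with throughput $\lambda$. Let $\mathcal C_T^{\rm eq}$ be its supremum over equilibria.

**Theorem 5.** *Assume (H1)–(H3), with constant nonzero throughput. For fixed $\eta>0$ and $\beta\in(0,\infty]$,*

$$\mathcal C_T^{\rm eq}\le2\,\mathcal C_T^{\rm opt}+2\varepsilon_\beta T+o(T).$$

*In particular, $\limsup_{T\to\infty}\mathcal C_T^{\rm eq}/\mathcal C_T^{\rm opt}\le2$ for $\beta=\infty$. No smaller constant works for all congestion functions, even on one link.*

*Proof.* By (19), $\int_0^T|V-V^*|=o(T)$. By (3), $\int_0^T(w-x)$ is bounded. With (6), these give

$$\int_0^Tz\cdot V=\int_0^T\lambda w\cdot V+o(T)\le T\big(M(V^*)+\varepsilon_\beta\big)+o(T)$$

for the cost of any equilibrium.

Monotonicity implies $r\varphi_e(r)\ge q_e^*(r-\rho_e^*)$ for all $r\ge0$. By (2) and Lemma 1, every plan with throughput $\lambda$ therefore satisfies

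$$\mathcal C(m)\ge\int J(\sigma,q^*)\,dm-Tq^*\cdot\rho^*\ge(T-D)M(V^*)-Tq^*\cdot\rho^*.$$

By (5), congestion accounts for exactly half of the steady cost. Hence

$$2q^*\cdot\rho^*=z^*\cdot V^*\le M(V^*)+\varepsilon_\beta.$$

It follows that $2\mathcal C_T^{\rm opt}\ge T(M(V^*)-\varepsilon_\beta)-C$, which proves the bound.

For sharpness, take one link with $\ell=\lambda=1$ and $\varphi(r)=\epsilon+(r-1)_+/\epsilon$. Since $\mu(1+\epsilon)>1$, we have $V^*=1/\rho^*\ge1/(1+\epsilon)$. The plan with unit speed keeps $\rho\le1$ and costs $(1/2+\epsilon)T+O(1)$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

In the problem posed in [11], the CA can only choose the congestion functions

$$\varphi_e(r)=\alpha_e'r+\alpha_e''.$$

We let $\alpha=(\alpha',\alpha'')$ range over a nonempty compact set $K\subset[0,\infty)^{\mathcal E}\times(0,\infty)^{\mathcal E}$, and fix a constant target $\tilde\rho\in(0,\infty)^{\mathcal E}$. Since the network starts empty, we measure the error away from the ends of the horizon. For $0\le a\le T/2$, the CA minimizes

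$$\Psi_{T,a}(\alpha)=\sup_{\text{equilibria}}\ \sup_{a\le t\le T-a}|\rho(t)-\tilde\rho|.$$

**Theorem 6.** *Let $\beta<\infty$, let $\lambda$ be constant, and let $\rho^*(\alpha)$ be the steady mass.*

*(i) Uniformly in $\alpha\in K$ and $T$, with $\gamma$ as in Theorem 2,*

$$\big|\Psi_{T,a}(\alpha)-|\rho^*(\alpha)-\tilde\rho|\big|\le C_{\eta,\beta}\,e^{-\gamma a/3}.$$

*The static error $|\rho^*(\alpha)-\tilde\rho|$ has a minimizer on $K$. Each minimizer solves the bi-level problem within $2C_{\eta,\beta}e^{-\gamma a/3}$.*

*(ii) Let $\tilde f$ be the logit Wardrop flow for the linear link costs $f\mapsto\ell_e^2f/\tilde\rho_e$. Then $\rho^*(\alpha)=\tilde\rho$ if and only if*

$$\alpha_e'\tilde\rho_e+\alpha_e''=\frac12\Big(\frac{\ell_e\tilde f_e}{\tilde\rho_e}\Big)^2\qquad\forall e\in\mathcal E. \tag{23}$$

*Proof.* Hypothesis (H3) holds uniformly on $K$, so the estimate follows from (18). Limits of steady states are steady states, and these are unique. Hence $\rho^*(\alpha)$ is continuous, which completes (i).

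Suppose $\rho^*(\alpha)=\tilde\rho$. By (5), $c_e(f_e^*)=\ell_e^2f_e^*/\tilde\rho_e$. Thus $f^*$ is the logit Wardrop flow for the linear costs, that is, $f^*=\tilde f$. Equation (23) is the relation $\mu_e(\tilde\rho_e)=\tilde f_e$.

Conversely, (23) gives $\mu_e(\tilde\rho_e)=\tilde f_e$ and $c_e(\tilde f_e)=\ell_e^2\tilde f_e/\tilde\rho_e$. Hence $\tilde f$ is the steady flow, and its mass is $\tilde\rho$. ∎

The CA can thus test a target by solving one convex assignment problem and checking whether $K$ meets the affine set (23). If every link lies on a path of a class with positive throughput, then $\tilde f_e>0$ for all $e$. In that case every positive target is attainable for a suitable $K$.

## VI. CONCLUSIONS

With positive, nondecreasing, Lipschitz congestion functions and constant throughput, agents who anticipate their costs approach the logit Wardrop equilibrium at every update rate. The result holds for all equilibria, on networks with cycles and several destinations. It reduces the long-run problem of a central authority with a constant target to a static one.

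The rate in (18) has optimal order in $\beta$ and in $\eta$ separately, and its joint order remains open. The proof relies on monotonicity and on the actual motion of the agents. It does not cover crowd-seeking behavior or the estimated outflows of [11], [12].

## REFERENCES

[1] J. G. Wardrop, "Some theoretical aspects of road traffic research," *Proc. Inst. Civil Engineers*, Part II, vol. 1, 1952.

[2] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh and E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions," *SIAM J. Control Optim.*, vol. 51, 2013.

[3] G. Como and R. Maggistro, "Distributed dynamic pricing of multiscale transportation networks," arXiv:1902.00946.

[4] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japan. J. Math.*, vol. 2, 2007.

[5] F. Al Saleh, T. Bakaryan, D. A. Gomes and R. Ribeiro, "First-order mean-field games on networks and Wardrop equilibrium," arXiv:2207.01397.

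[6] P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, "Long time average of mean field games," *Netw. Heterog. Media*, vol. 7, 2012.

[7] B. Bonnet-Weill, G. Colombo, D. Shishmintsev and E. Trélat, "Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems," arXiv:2603.23303.

[8] R. Cominetti, J. Correa and N. Olver, "Long-term behavior of dynamic equilibria in fluid queuing networks," *Oper. Res.*, vol. 70, 2022.

[9] L. Graf, L. Ritter and L. Vargas Koch, "Long-term behavior of Nash flows over time with tolls," arXiv:2611.36526.

[10] F. Bagagiolo, S. Faggian, R. Maggistro and R. Pesenti, "Optimal control of the mean field equilibrium for a pedestrian tourists' flow model," arXiv:1808.00537.

[11] F. Bagagiolo, R. Maggistro and R. Pesenti, "A mean field approach to model flows of agents with path preferences over a network," arXiv:1903.00561.

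[12] F. Bagagiolo, R. Maggistro and R. Pesenti, "Origin-to-destination network flow with path preferences and velocity controls: a mean field game-like approach," arXiv:2006.09506.

[13] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, vol. 49, 2002.

[14] S. Park, N. C. Martins and J. S. Shamma, "Payoff dynamics model and evolutionary dynamics model: feedback and convergence to equilibria," arXiv:1903.02018.

[15] N. C. Martins, J. Certório and M. S. Hankins, "Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning," arXiv:2408.00647.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[17] J. Hofbauer and G. Sorger, "Perfect foresight and equilibrium selection in symmetric potential games," *J. Econ. Theory*, vol. 85, 1999.

[18] C. Fisk, "Some developments in equilibrium traffic assignment," *Transp. Res. B*, vol. 14, 1980.

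[19] P. Cannarsa and R. Capuani, "Existence and uniqueness for mean field games with state constraints," in *PDE Models for Multi-Agent Phenomena*, Springer, 2018.

[20] W. H. Sandholm, *Population Games and Evolutionary Dynamics*, MIT Press, 2010.
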